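\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\gest}{\widehat{\mathbf{g}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On the correlation bound for denoising modulo $1$ samples:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a H\"older continuous function $f:[0,1]\to\R$ is observed at $n$ grid points, with noise and only modulo $1$. Cucuringu and Tyagi denoise such samples by placing them on the unit circle and minimizing a quadratic function over a sphere. Their main theorem states that the minimizer is unique and correlates well with the clean signal. We give a short, self-contained proof of this theorem, in which the correlation bound uses only the first order condition at the minimizer and one comparison of objective values. We need no theory of trust region subproblems and no bound on algebraic connectivity. The two cases of the original statement merge into one: the better of their two bounds holds for every minimizer and every value of the regularization parameter.
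\end{abstract}

\section{Introduction}\label{sec:intro}

Signals that are known only up to a modulus are produced by self-reset analog-to-digital converters \cite{BKR}, and are the input to phase unwrapping in radar interferometry. Unwrapping is sensitive to noise, so it helps to denoise the wrapped samples first. For this purpose Cucuringu and Tyagi \cite{CT18} introduced a Laplacian regularized least-squares problem and relaxed it to a \emph{trust region subproblem}. Their main result \cite[Theorem 1]{CT18} is a lower bound, under arbitrary bounded noise, on the correlation between the solution of the relaxation and the clean signal.

Their proof starts from the characterization of the global minimizers of a quadratic function on a sphere, due to Sorensen \cite{Sor} and Hager \cite{Hag}. It expands the solution in eigenvectors and studies the secular equation that determines the Lagrange multiplier. Two cases arise, according to whether the data are orthogonal to the null space of the Laplacian. The orthogonal case also calls for the vertex connectivity of the graph and for Fiedler's lower bound on algebraic connectivity \cite{Fie}.

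The journal version \cite{CT20} keeps the two-case description of the solution, and adds random noise models and multivariate functions. Later work addresses different statements. Tyagi \cite{Tya} obtained sharper bounds under Gaussian noise through a finer spectral analysis, while Fanuel and Tyagi \cite{FT} studied a nearest neighbour estimator and a semidefinite relaxation. We are not aware of another proof of the bounded noise theorem.

This note gives one, built on three observations.
\begin{enumerate}
\item The main step in \cite{CT18} is a lower bound on the Laplacian energy of the solution. Such a bound holds at \emph{every critical point} on the sphere, by the triangle inequality. Not even the sign of the multiplier matters, so the characterization of global minimizers and the secular equation can both be dropped.
\item The constant that \cite{CT18} obtains from Fiedler's theorem also follows from an upper bound on the \emph{largest} Laplacian eigenvalue, found by splitting the graph into paths. That bound does not depend on the data, so the case distinction disappears.
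\item Uniqueness can be treated separately, and comes down to the fact that a sphere contains no line segment.
\end{enumerate}
We keep two short computations from \cite[Lemmas 3 and 4]{CT18}, namely the comparison with the clean signal and the H\"older estimate, and prove both again. Passing from the sphere to a convex problem on the ball, as we do for uniqueness, is a standard device; see Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan \cite[Section 2.1]{HK}. The eigenvalues of a path are classical \cite{AM}, and we verify them where they are used.

\paragraph{Outline of paper.} Section \ref{sec:setup} fixes the model and Section \ref{sec:relax} recalls the estimator. Section \ref{sec:analysis} states the theorem and derives it from three lemmas, and Section \ref{sec:conclusion} concludes. The lemmas are proved in the appendix.

\section{Problem setup}\label{sec:setup}

Let $n\ge2$ and $x_i=(i-1)/(n-1)$ for $i=1,\dots,n$. The function $f:[0,1]\to\R$ satisfies
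\begin{equation}\label{eq:holder}
|f(x)-f(y)|\le M|x-y|^{\alpha}\qquad(x,y\in[0,1])
\end{equation}
for some $M>0$ and $\alpha\in(0,1]$. The observations are $y_i=(f(x_i)+\delta_i)\bmod 1$. The clean and noisy samples are represented by the vectors $\vh,\vz\in\C^n$ with entries
\[
h_i=\exp(2\pi\iota f(x_i)),\qquad z_i=\exp(2\pi\iota y_i),\qquad \iota=\sqrt{-1}.
\]
Our only assumption on the noise is that
\begin{equation}\label{eq:noise}
\norm{\vz-\vh}\le\delta\sqrt n\qquad\text{for some }\delta\in[0,1].
\end{equation}

\paragraph{Notation.} We identify $\C^n$ with $\R^{2n}$ by stacking real and imaginary parts, and omit the bars that mark this identification in \cite{CT18}. Thus $\ip{\cdot}{\cdot}$ is the real inner product of $\R^{2n}$. The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, and $\calN(\cdot)$ for a null space. Both $\vh$ and $\vz$ belong to the sphere $\calS=\{\vg\in\R^{2n}:\norm{\vg}^2=n\}$.

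\section{The trust region relaxation}\label{sec:relax}

Fix an integer $k\ge1$ and a parameter $\lambda>0$. Let $G$ be the graph on $\{1,\dots,n\}$ with edge set $E=\{\{i,j\}:1\le|i-j|\le k\}$, and let $L$ be its Laplacian. Put
\begin{equation}\label{eq:H}
H=\begin{pmatrix}\lambda L&0\\0&\lambda L\end{pmatrix},
\qquad
q(\vg)=\ip{\vg}{H\vg}=\lambda\sum_{\{i,j\}\in E}|g_i-g_j|^2,
\end{equation}
where $g_1,\dots,g_n$ are the complex entries of $\vg$. The matrix $H$ is symmetric and positive semidefinite. The estimator of \cite{CT18} is a solution $\gest$ of
\begin{equation}\label{eq:trs}
\min_{\vg\in\calS}\,Q(\vg),\qquad Q(\vg)=q(\vg)-2\ip{\vz}{\vg}.
\end{equation}
A solution exists because $\calS$ is compact. Our first lemma, proved in Appendix \ref{app:unique}, deals with uniqueness.

\begin{lemma}\label{lem:unique}
If $\vz\not\perp\calN(H)$ or $\norm{H}\le1$, then \eqref{eq:trs} has exactly one solution.
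\end{lemma}

\section{Analysis under arbitrary bounded noise}\label{sec:analysis}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:holder} and \eqref{eq:noise}. For all $n\ge2$, $k\ge1$ and $\lambda>0$, every solution $\gest$ of \eqref{eq:trs} satisfies
\begin{equation}\label{eq:main}
\frac1n\ip{\vh}{\gest}\ \ge\ 1-\frac{3\delta}{2}-\frac{\lambda\pi^2M^2(2k)^{2\alpha+1}}{n^{2\alpha}}
+\frac{1}{\bigl(1+4\lambda k-4\lambda k\sin^2\frac{\pi}{2n}\bigr)^2}\cdot\frac{\ip{\vz}{H\vz}}{2n}.
\end{equation}
The solution is unique if $\vz\not\perp\calN(H)$ or if $\lambda\le\frac1{4k}$.
\end{theorem}

Discarding the last term, which is nonnegative, gives the bound of \cite[Corollary 1]{CT18} without the restriction $\lambda<\frac1{4k}$ imposed there.

\begin{corollary}
Assume \eqref{eq:holder} and \eqref{eq:noise}. For every $\lambda>0$, every solution $\gest$ of \eqref{eq:trs} satisfies
\[
\frac1n\ip{\vh}{\gest}\ \ge\ 1-\frac{3\delta}{2}-\frac{\lambda\pi^2M^2(2k)^{2\alpha+1}}{n^{2\alpha}}.
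\]
\end{corollary}

We compare Theorem \ref{thm:main} with the original statement, and then prove it.

\medskip\noindent\textbf{1.} Part 2 of \cite[Theorem 1]{CT18} asserts uniqueness and \eqref{eq:main} when $\vz\perp\calN(H)$ and $\lambda<\frac1{4k}$. Part 1 asserts, when $\vz\not\perp\calN(H)$, uniqueness and \eqref{eq:main} with the smaller coefficient $(1+4\lambda k)^{-2}$ in the last term. Theorem \ref{thm:main} therefore contains both parts.

\medskip\noindent\textbf{2.} The bound \eqref{eq:main} also covers the remaining case, $\vz\perp\calN(H)$ and $\lambda\ge\frac1{4k}$, where uniqueness can fail. For example, take $n=2$, $k=1$, $\vz=(1,-1)\in\C^2$ and $\lambda>\frac12$. The gradient of the convex function $Q$ then vanishes on the plane $\vz/(2\lambda)+\calN(H)$, which meets $\calS$ in a circle of solutions.

\paragraph{Proof of Theorem \ref{thm:main}.}
We use two more lemmas. The first, proved in Appendix \ref{app:critical}, replaces the spectral analysis of the solution in \cite[Lemma 5]{CT18}.

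\begin{lemma}\label{lem:critical}
Every critical point $\vg$ of $Q$ on $\calS$, and in particular every solution of \eqref{eq:trs}, satisfies
\[
q(\vz)\le(1+\norm{H})^2\,q(\vg).
\]
\end{lemma}

The second, proved in Appendix \ref{app:graph}, is the only place where the structure of $G$ and the smoothness of $f$ enter.

\begin{lemma}\label{lem:graph}
We have
\[
\text{\rm(a)}\quad\norm{H}\le4\lambda k\cos^2\frac{\pi}{2n},
\qquad\qquad
\text{\rm(b)}\quad\frac{q(\vh)}{2n}\le\frac{\lambda\pi^2M^2(2k)^{2\alpha+1}}{n^{2\alpha}}.
\]
\end{lemma}

Let $\gest$ solve \eqref{eq:trs}. By \eqref{eq:noise} and $\delta^2\le\delta$, we have $\ip{\vz}{\vh}=n-\frac12\norm{\vz-\vh}^2\ge n-\frac12\delta n$. Hence
\begin{align*}
\ip{\vh}{\gest}
&\ge\ip{\vz}{\gest}-\delta n
&&\text{(Cauchy--Schwarz and \eqref{eq:noise})}\\
&\ge\ip{\vz}{\vh}-\delta n-\frac{q(\vh)}2+\frac{q(\gest)}2
&&\text{(since $Q(\gest)\le Q(\vh)$)}\\
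&\ge n-\frac{3\delta n}2-\frac{q(\vh)}2+\frac{q(\vz)}{2(1+\norm{H})^2}
&&\text{(Lemma \ref{lem:critical}).}
\end{align*}
Dividing by $n$ and inserting Lemma \ref{lem:graph}, with $\cos^2=1-\sin^2$, gives \eqref{eq:main}. If $\lambda\le\frac1{4k}$ then $\norm{H}\le1$ by Lemma \ref{lem:graph}(a), so the uniqueness claim follows from Lemma \ref{lem:unique}. \qed

\section{Concluding remarks}\label{sec:conclusion}

Lemmas \ref{lem:unique} and \ref{lem:critical} and the chain of inequalities above hold for any symmetric positive semidefinite $H$. To treat a weighted graph or a multivariate grid, one only needs to replace Lemma \ref{lem:graph} by bounds on $\norm{H}$ and $q(\vh)$. The proof also shows that \eqref{eq:main} holds at any critical point on $\calS$ whose objective value is at most $Q(\vh)$. Like the original theorem, ours is a stability result and does not say that $\gest$ is closer to $\vh$ than $\vz$ is. Guarantees of that kind, under Gaussian noise, are given in \cite{Tya}.

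\appendix

\section{Proof of Lemma \ref{lem:unique}}\label{app:unique}
\begin{proof}
The gradient $\nabla Q(\vg)=2(H\vg-\vz)$ has no zero with $\norm{\vg}<\sqrt n=\norm{\vz}$, because $H\vg=\vz$ would then force both $\vz\perp\calN(H)$ and $\norm{H}>1$. So the minimizers of $Q$ over the closed ball $\norm{\vg}\le\sqrt n$ all lie on $\calS$, and hence are exactly the solutions of \eqref{eq:trs}. Since $Q$ is convex, they form a nonempty convex set. A nonempty convex subset of a sphere is a single point.
\end{proof}

\section{Proof of Lemma \ref{lem:critical}}\label{app:critical}
\begin{proof}
At a critical point the gradient is normal to $\calS$, so $\vz-H\vg=\mu\vg$ for some $\mu\in\R$. Taking the inner product with $\vg$ gives $\mu=s-t$, where
\[
s=\frac{\ip{\vz}{\vg}}{n}\in[-1,1],\qquad t=\frac{q(\vg)}{n}\in[0,\norm{H}].
\]
The eigenvalues of $H$ also lie in $[0,\norm{H}]$, so $\norm{H+\mu I}\le|s|+\norm{H-tI}\le1+\norm{H}$. Now apply $H^{1/2}$, which commutes with $H$, to the equation $\vz=(H+\mu I)\vg$. This yields
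\[
q(\vz)=\norm{H^{1/2}\vz}^2=\norm{(H+\mu I)H^{1/2}\vg}^2\le(1+\norm{H})^2\,q(\vg).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:graph}}\label{app:graph}
\begin{proof}
(a) The Laplacian of a path with $m\ge1$ vertices has norm $4\cos^2\frac{\pi}{2m}$. Indeed, it maps $\vv\in\R^m$ to $(2v_i-v_{i-1}-v_{i+1})_{i=1}^m$, with the conventions $v_0=v_1$ and $v_{m+1}=v_m$. For $\theta=\pi j/m$ with $j=0,\dots,m-1$, the nonzero vector $v_i=\cos((i-\frac12)\theta)$ obeys these conventions and has eigenvalue $2-2\cos\theta$. These are $m$ distinct eigenvalues, and the largest is $2+2\cos\frac{\pi}{m}=4\cos^2\frac{\pi}{2m}$.

Write $L=L_1+\dots+L_k$, where $L_d$ is the Laplacian of the edges $\{i,j\}$ with $|i-j|=d$. These edges form vertex-disjoint paths, one on each residue class modulo $d$ that meets $\{1,\dots,n\}$. Each path has at most $n$ vertices, so $\norm{L_d}\le4\cos^2\frac{\pi}{2n}$. Summing over $d$ gives $\norm{H}=\lambda\norm{L}\le4\lambda k\cos^2\frac{\pi}{2n}$.

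\smallskip
(b) The graph has at most $kn$ edges. For each edge $\{i,j\}$ we have $|x_i-x_j|\le\frac{k}{n-1}\le\frac{2k}n$, and therefore $|h_i-h_j|\le2\pi|f(x_i)-f(x_j)|\le2\pi M(2k/n)^{\alpha}$. By \eqref{eq:H},
\[
\frac{q(\vh)}{2n}\le\frac{\lambda kn}{2n}\cdot4\pi^2M^2\Bigl(\frac{2k}{n}\Bigr)^{2\alpha}
=\frac{\lambda\pi^2M^2(2k)^{2\alpha+1}}{n^{2\alpha}}.\qedhere
\]
\end{proof}

\end{document}
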